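\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,tcolorbox}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\Tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Sample Orders Under Power-Law Spectra:\\
Tight Bounds and Curriculum Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On least squares with a spectral edge of exponent $\beta$, the test loss of constant-step SGD falls like $n^{-\beta}$ after $n$ epochs, and the shuffling schemes analyzed so far change only the constant. De Sa, Ahle, Bulatov and R\'e asked whether an adaptive order could beat shuffle-once. For a class of data that includes Gaussian examples with any power-law edge, we determine up to constant factors which loss schedules some order can meet, from every initialization. There are three main consequences. (1) For $\beta<1$ the best order attains loss $\Theta(n^{-\beta/(1-\beta)})$, so $n^{-1/2}$ becomes $n^{-1}$ on square Gaussian data. For $\beta\ge1$ it converges exponentially, at a rate independent of the dimension and the condition number. (2) For $\beta<1$ the gain has a price: every optimal order stays on a plateau for a constant fraction of training. (3) The gain requires the labels. Orders that see only the features cannot improve the exponent, and on square Gaussian data they cannot improve the shuffle-once constant by more than $3.2\%$.
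\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}
\label{sec:intro}

Consider least-squares regression with data $X\in\R^{m\times d}$, labels $Xw^*$, and Gram matrix $H=\frac1mX^\top X$. Suppose that a fraction of order $\lambda^\beta$ of the eigenvalues of $H$ lies below $\lambda$. From an isotropic initialization, gradient descent then has test loss $\|w_n-w^*\|^2$ of order $n^{-\beta}$ \citep{velikanov}. \citet{desa} obtained the same law for $n$ epochs of SGD with IID sampling. For square Gaussian data, where $\beta=1/2$, they also computed the constants of several shuffling schemes, and found that shuffle-once gains a factor $\sqrt2$ at the Kaczmarz step size.

These results suggest that the spectrum fixes the exponent and the sample order adjusts the constant. \citeauthor{desa} close by asking whether shuffle-once is the best of all orders, or whether a curriculum could improve on it. The question concerns the best of $m^{mn}$ products of non-commuting matrices.

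\begin{tcolorbox}
This paper (1) determines, up to constants, what a sample order can achieve when the data and the step size are held fixed, and (2) identifies what an order must know, and what it must give up, to beat shuffling.
\end{tcolorbox}

\paragraph{From constants to exponents.}
Every order obeys a speed limit. In $n\ge1$ epochs started at loss $L$, the weights travel at most $O(\sqrt{nL})$ in the norm $\|H^{-1/2}\cdot\|$. Our main theorem is a converse: up to constants, and $O(1)$ epochs for each halving of the error, \emph{the speed limit is the only obstruction}. For a unit initial error $e_0$, let $N^*(\eps)$ be the least number of epochs in which some order reaches loss $\eps$. Then
\begin{equation}\label{eq:intro}
c\,R(\eps)\le N^*(\eps)\le C\Bigl(R(c\eps)+\log\frac2\eps\Bigr),
\qquad
R(\eps):=\min_{\|y\|^2\le\eps}\|H^{-1/2}(e_0-y)\|^2 .
\end{equation}
In particular, the familiar bound of $\kappa(H)\log(1/\eps)$ epochs becomes $\kappa(H)+\log(1/\eps)$. For isotropic initialization and $\beta<1$, the best order needs $\eps^{1-1/\beta}$ epochs where IID sampling needs $\eps^{-1/\beta}$.

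\paragraph{Quantifying the price of a curriculum.}
The speed limit shrinks with the loss. An order that fits the easy directions early is left with small steps for the hard ones. The optimal order therefore keeps the loss high while it corrects the hard directions, and removes it at the end. For $\beta<1$ we prove that this plateau is necessary, and we describe the whole trade-off between early and late loss.

\paragraph{Summary of Results: Three Classes of Orders.}
The table gives the test loss from an isotropic initialization, within the power-law window of $n$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\toprule
\textbf{Class of orders} & $\beta<1$ & \textbf{Square Gaussian} & $\beta\ge1$\\
\midrule
Label-blind & $\Omega(n^{-\beta})$ & $\ge0.968\times$ shuffle-once & $\Omega(n^{-\beta})$\\
Loss $O(s^{-\beta})$ at all $s\le n$ & $\Theta(n^{-\beta})$ & $\Theta(n^{-1/2})$ & \\
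Unrestricted & $\Theta(n^{-\beta/(1-\beta)})$ & $\Theta(n^{-1})$ & $O(\mathrm e^{-cn})$\\
\bottomrule
\end{tabular}
\end{center}
Our orders are built from $H$ and $w^*$. The results measure the power of ordering and do not give a faster linear solver.

Section~\ref{sec:background} states the model. Section~\ref{sec:curves} gives the characterization, Section~\ref{sec:exponents} derives the exponents, and Section~\ref{sec:blind} treats label-blind orders. Section~\ref{sec:discussion} lists limitations and open problems. Complete proofs are in the appendices.

\subsection{Related Work}

\paragraph{Sample orders for SGD and Kaczmarz.}
Random, shuffled and greedy row selection all have linear rates governed by a condition number \citep{strohmer,oswald,nutini}. \citet{steinerberger} showed that short products of row projections reach a small \emph{residual} for every invertible matrix; we study the parameter error. Designed permutations can beat random ones in finite-sum optimization by cancelling gradient noise at the optimum \citep{rajput,lu}. Our problem interpolates, so that noise is absent.

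\paragraph{Curricula and machine teaching.}
Choosing the best curriculum \citep{bengio} from a fixed dataset is pool-based iterative teaching. \citet{liu} analyze a greedy teacher that may rescale examples, with a rate depending on the worst direction of the pool, and they leave optimal teaching open. \citet{lessard} cast teaching as time-optimal control and show that greedy teaching can be far from optimal when examples may be synthesized. Our teacher can neither rescale nor synthesize. Data pruning can improve power laws in the \emph{sample size} \citep{sorscher}; here the dataset is fixed and the resource is training time. We know of no earlier matching bounds for the best order on high-dimensional ill-conditioned data.

\paragraph{Products of projections and convex geometry.}
Projections onto slowly turning lines rotate a vector with little loss of length. This classical device, with the projections simulated by long words in a few others, underlies the divergent products of \citet{paszkiewicz} and \citet{kopecka}. We borrow that plan. Those papers design the subspaces, while we must simulate projections with the given rows in an optimal number of steps. For this we combine the selection estimate from greedy approximation \citep{devore} with Dvoretzky's theorem \citep{milman,gordon}. Our lower bounds use the energy and Cauchy--Schwarz argument of \citet[Theorem 3]{strohmer}. At $\eta=1$, inequality~\eqref{eq:union} below is a form of the quantum union bound \citep{odonnell}.

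\section{Background and Problem Setup}
\label{sec:background}

Let $x_1,\dots,x_m$ be the rows of $X$, and put $u_i=x_i/\|x_i\|$. Fix a step size $\eta\in(0,2)$. As in \citet{desa}, a step on example $i$ is the normalized (Kaczmarz) update of the error $e=w-w^*$:
\begin{equation}\label{eq:step}
e\mapsto e-\eta\ip{u_i}{e}\,u_i .
\end{equation}
We normalize $\|e_0\|=1$.

\subsection{Background: Sample Orders}

\begin{definition}[Orders]
An \emph{order} is any sequence of indices in $\{1,\dots,m\}$. An \emph{epoch} is $m$ steps. The error after $n$ epochs is $e(n)=\mathcal A_ne_0$, and the test loss is $L(n)=\|e(n)\|^2$. We write $L^*(n)$ for the minimum of $L(n)$ over all orders, and $N^*(\eps)$ for the least integer $n$ with $L^*(n)\le\eps$.
\end{definition}

As with IID sampling, an epoch may repeat some examples and omit others. The loss never increases, whatever the order.

\subsection{Background: The Spectral Condition}

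Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $H$, with orthonormal eigenvectors $\phi_1,\dots,\phi_d$. Let $P_\lambda$ project onto the span $V_\lambda$ of the eigenvectors with eigenvalue at most $\lambda$. Besides the Euclidean norm we use
\[
\|v\|_-:=\|H^{-1/2}v\|,
\qquad
\|v\|_X:=\min\{\|\alpha\|_1: X^\top\alpha=v\}.
\]
The unit ball of $\|\cdot\|_X$ is the polytope $\operatorname{conv}(\pm x_i)$. The choice $\alpha=XH^{-1}v/m$ and the bound $\|\alpha\|_1\le\sqrt m\|\alpha\|$ show that $\|v\|_X\le\|v\|_-$.

\begin{assumption}[Regular Power-Law Data]\label{ass:regular}
For constants $K\ge2$ and $\beta>0$, we have $d\le m\le Kd$ and:
\begin{enumerate}[label=(R\arabic*),leftmargin=3em]
\item \textbf{Power law.} $K^{-1}(j/d)^{1/\beta}\le\lambda_j\le K(j/d)^{1/\beta}$ for all $j$.
\item \textbf{Balanced rows.} If $\dim V_\lambda\ge\log^2d$, then $K^{-1}\Tr(P_\lambda H)\le\|P_\lambda x_i\|^2\le K\Tr(P_\lambda H)$ for all $i$.
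\item \textbf{Round edge.} There is $\mu\in[1/K,1]$ such that, for all $\lambda>0$ and $v\in V_\lambda$,
\[
\bigl|\,\|v\|_X-\mu\|v\|_-\bigr|\le K\lambda^{\beta/4}\|v\|_- .
\]
\end{enumerate}
\end{assumption}

Condition (R3) says that the slow eigenspaces cut the data polytope in nearly ellipsoidal sections. We call $e_0$ \emph{typical} if
\[
\frac{k}{Kd}\le\sum_{j\le k}\ip{e_0}{\phi_j}^2\le\frac{Kk}{d}\qquad\text{for }k=1,\dots,d.
\]

\subsection{Why Regular Data Are Common}

\begin{proposition}\label{prop:regular}
Fix $\delta>0$ and $K_0\ge2$. In each model below there is a $K$, independent of $d$, such that Assumption~\ref{ass:regular} holds with probability at least $1-\delta$ for all large $d$.
\begin{enumerate}[label=(\alph*)]
\item $m=d$, the rows are independent $\mathcal N(0,I)$, and $\beta=1/2$.
\item $1+1/K_0\le m/d\le K_0$, the rows are independent $\mathcal N(0,\Sigma)$, and the eigenvalues of $\Sigma$ satisfy (R1) with constant $K_0$ and any fixed $\beta>0$.
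\item $d\le m\le K_0d$ and $X=\sqrt m\,OQ\Lambda^{1/2}$. Here $O$ is any $m\times d$ matrix with orthonormal columns and squared row norms at least $1/K_0$, the diagonal matrix $\Lambda$ satisfies (R1) with constant $K_0$, and $Q$ is Haar orthogonal.
\end{enumerate}
For $K$ large enough in terms of $\delta$, a uniformly random unit vector independent of $X$ is typical with probability at least $1-\delta$.
\end{proposition}

The proof is in Appendix~\ref{app:regular}.

\subsection{The Technical Challenge}

An order has very limited control. It picks one of $m$ directions, and the current residual dictates both the sign and the length of the step. Two obstacles follow.
\begin{enumerate}
\item \textbf{Slow directions are hard to aim at.} Each example is almost orthogonal to $V_\lambda$ when $\lambda$ is small, so motion along a chosen slow direction has to be assembled from many steps.
\item \textbf{Every step spends loss.} The optimal rate requires a constant fraction of the initial loss to survive $\Theta(n)$ epochs, although almost all of it starts in directions that SGD fits much sooner.
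\end{enumerate}

\subsection{Notation}

Unless a random model is specified, $X$ satisfies Assumption~\ref{ass:regular} and $d\ge d_0(K,\beta,\eta)$. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $(K,\beta,\eta)$ and may change between lines. In the proofs, $k$ steps count as $k/m$ epochs. We put
\[
\omega:=\frac{\eta}{2-\eta},\qquad q:=\frac1\beta-1 .
\]

\section{Main Result I: The Learning Curves of All Sample Orders}
\label{sec:curves}

Our first result replaces the search over orders by a convex problem about a few points in $\R^d$. It holds for every initial error.

\subsection{Setup and Notation}

\begin{definition}[Routes]
A \emph{route} is a sequence $y_0=e_0,y_1,y_2,\dots$ in $\R^d$ with $\|y_j\|\le2^{-j}$. Its \emph{action} up to level $J$ is
\[
A_J:=\sum_{j=0}^{J-1}4^{j}\,\|y_{j+1}-y_j\|_-^2 .
\]
\end{definition}

\subsection{Main Theorem}

\begin{theorem}[Orders and Routes]\label{thm:main}
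Let $e_0$ be any unit vector.
\begin{enumerate}[label=(\alph*)]
\item Suppose an order satisfies $L(n_j)\le4^{-j}$ for $j\le J_0$, where $0=n_0\le n_1\le\cdots$ are integers and $J_0\le\infty$. Then some route has $A_J\le Cn_J$ for all $J\le J_0$.
\item For every route there is a single order such that, for all $J\ge1$,
\[
L(n)\le C\,4^{-J}\qquad\text{whenever }n\ge C(A_J+J).
\]
\end{enumerate}
\end{theorem}

The two parts match, up to constant factors in time and loss, for every schedule that is at most exponentially fast, that is, whenever $J=O(n_J)$.

\begin{proof}[Proof sketch]
Part (a) is the speed limit. For (b), suppose we want to move from $e$ to $y$. Write $e-y=X^\top\alpha$ with $\|\alpha\|_1$ minimal, and use an example only when its step moves its coefficient $\alpha_i$ toward zero. The iterates then follow an approximate geodesic of $\|\cdot\|_X$. By (R3), long geodesics are nearly straight. The order can thus perform a line search along any slow direction.

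With this tool we simulate projections onto slowly turning subspaces. They carry a constant fraction of the loss down to an eigenvector with eigenvalue about $1/n$, where it can last for $n$ epochs. A line search spends part of it to move a distance of order $\sqrt n$ in $\|\cdot\|_-$. The rest is carried back to eigenvalues of constant size, where it decays exponentially. Appendices~\ref{app:tools} and~\ref{app:main} give the full proof.
\end{proof}

\begin{corollary}[Optimal Number of Epochs]\label{cor:epochs}
The bounds \eqref{eq:intro} hold for every unit $e_0$ and every $\eps\in(0,1)$. In particular,
\[
N^*(\eps)\le C\bigl(e_0^\top H^{-1}e_0+\log(2/\eps)\bigr)\le C\bigl(\kappa(H)+\log(2/\eps)\bigr).
\]
\end{corollary}

\section{Main Result II: Optimal Exponents Under Power-Law Spectra}
\label{sec:exponents}

Throughout this section $e_0$ is typical. The proofs are in Appendix~\ref{app:power}.

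\begin{theorem}[The Best Order]\label{thm:exponent}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $\beta<1$, $\eps\in(0,1)$ and $\bar\eps=\max\{\eps,1/d\}$. Then
\[
c\,\bar\eps^{\,-q}\le N^*(\eps)\le C\bigl(\bar\eps^{\,-q}+\log(2/\eps)\bigr).
\]
In particular, $L^*(n)\asymp n^{-\beta/(1-\beta)}$ for $1\le n\le c\,d^{q}$.
\item Let $\beta\ge1$. Then $L^*(n)\le C\mathrm e^{-cn}$ for all $n$.
\end{enumerate}
\end{theorem}

The rate in (b) does not depend on $d$, although $\kappa(H)\asymp d^{1/\beta}$. By Proposition~\ref{prop:regular}(b), every value of $\beta$ occurs for IID Gaussian examples.

\subsection{The Gaussian Case: Marchenko--Pastur Spectrum}

Proposition~\ref{prop:regular}(a) and Theorem~\ref{thm:exponent} give the following.

\begin{corollary}\label{cor:gauss}
Let $X$ be a standard $d\times d$ Gaussian matrix and $e_0$ an independent uniform unit vector. For large $d$, with probability at least $1-\delta$ and with constants depending only on $(\delta,\eta)$,
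\[
L^*(n)\asymp\frac1n\quad(1\le n\le cd),
\qquad
N^*(\eps)\asymp d\quad(\mathrm e^{-d}\le\eps\le1/d).
\]
\end{corollary}

For IID sampling, the power-law window lasts about $d^2$ epochs \citep{desa}. The best order leaves it after $\Theta(d)$ epochs.

\subsection{The Trade-Off Between Early and Late Loss}

For $\beta<1$, the feasible learning curves are described by one explicit family of inequalities.

\begin{theorem}[Feasible Schedules]\label{thm:schedules}
Let $\beta<1$ and $4^{J_0}\le d$. For integers $1\le n_1\le\dots\le n_{J_0}$, put $S_J=\sum_{j=1}^J2^{-j}\sqrt{n_j}$.
\begin{enumerate}[label=(\alph*)]
\item If some order has $L(n_j)\le4^{-j}$ for all $j\le J_0$, then $S_J\ge c\,2^{qJ}$ for $1\le J\le J_0$.
\item If $S_J\ge2^{qJ}$ for $1\le J\le J_0$, then some order has $L(\lceil Cn_j\rceil)\le C4^{-j}$ for all $j\le J_0$.
\end{enumerate}
\end{theorem}

The ordinary SGD curve corresponds to $n_j\asymp4^{j/\beta}$, where the last term dominates $S_J$. The optimal curriculum has all $n_j$ equal, and the first term dominates. The next result shows that their advantages cannot be combined.

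\begin{corollary}[The Plateau Is Necessary]\label{cor:plateau}
Let $\beta<1$ and $M\ge1$. The following hold for every order.
\begin{enumerate}[label=(\alph*)]
\item If $L(s)\le Ms^{-\beta}$ for $1\le s\le n$, then $\max\{L(n),1/d\}\ge cM^{-1/q}\,n^{-\beta}$.
\item If $L(n)\le Mn^{-\beta/(1-\beta)}$ for some $n\le d^q$, then $L(s)\ge cM^{-q}$ for all $s\le cM^{-q}n$.
\end{enumerate}
\end{corollary}

By (a), no selection rule has a bound $L(s)\le Ms^{-\gamma}$ for all $s$, with $\gamma>\beta$ and $M$ independent of $d$. This includes hard-example mining and every other greedy rule.

\section{Main Result III: Shuffle-Once Is Nearly Optimal Without Labels}
\label{sec:blind}

Call an order \emph{label-blind} if it depends only on $X$ and on randomness independent of $e_0$. For a uniformly random $e_0$ its expected loss is $\E\|\mathcal A_n\|_F^2/d$, the quantity studied by \citet{desa}. We bound this Frobenius norm for all orders at once.

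\begin{theorem}[Label-Blind Orders]\label{thm:blind}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Every order satisfies $\|\mathcal A_n\|_F^2/d\ge c\,n^{-\beta}$ for $1\le n\le c(d/\log^2d)^{1/\beta}$.
\item For standard Gaussian data with $m=d$ and each fixed $n$, as $d\to\infty$,
\[
\min_{\text{orders}}\frac1d\|\mathcal A_n\|_F^2\ge\mathcal B_n-o_{\mathbb P}(1).
\]
Here $\mathcal B_n$ is deterministic and $\mathcal B_n\sim\dfrac{4-\pi}{\pi\sqrt{\omega n}}$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:blind}. In the same order of limits, the shuffle-once loss computed by \citet{desa} is asymptotic to $1/(2\sqrt{\pi\omega n})$. At every fixed step size, the ratio of our lower bound to that loss tends to
\[
\frac{2(4-\pi)}{\sqrt\pi}=0.9686\ldots
\]

\section{Discussion}
\label{sec:discussion}

\subsection{Summary of Contributions}

Whether shuffle-once can be beaten depends on what the order may use. Features alone are worth at most $3.2\%$ on square Gaussian data. For $\beta<1$, labels are worth at most a constant factor if the learning curve must keep pace with SGD throughout. If only the final loss matters, the labels raise the exponent to $\beta/(1-\beta)$, and they remove the power law when $\beta\ge1$.

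In this model, ranking curricula by their early loss therefore discards the ones with the best final loss. A long plateau followed by a sharp drop can be the mark of an optimal order, even for a convex quadratic.

\subsection{Limitations}

\begin{enumerate}
\item \textbf{An informed teacher.} Building our orders requires the solution, eigenvectors of $H$, and linear programming.
\item \textbf{Constants.} They do not depend on $d$, but they are large and we have not optimized them. We report no experiments.
\item \textbf{Model.} We treat noiseless least squares with $m\asymp d$. Condition (R3) may fail for sparse or highly structured data.
\end{enumerate}

\subsection{Open Problems}

\begin{enumerate}
\item \textbf{Permutations.} Our lower bounds apply when each example is used exactly once per epoch, but our construction omits and repeats examples. What is the best exponent under that restriction?
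\item \textbf{The last three percent.} Is shuffle-once asymptotically optimal among label-blind orders on Gaussian data?
\item \textbf{Online curricula.} Can a simple rule, given only the horizon and the past residuals, improve the exponent?
\end{enumerate}

\appendix

\section{The Speed Limit and the Line Search}
\label{app:tools}

We use three elementary facts throughout.
\begin{itemize}
\item By (R1), and (R2) with $P_\lambda=I$, we have $\|x_i\|^2\asymp\Tr H\asymp d\asymp m$.
\item Put $b:=K^22^{1/\beta}$. By (R1), $\lambda_{j+1}\le b\lambda_j$ and $\lambda_d\ge1/K$. Hence $(\lambda/b,\lambda]$ contains an eigenvalue whenever $\lambda_1\le\lambda\le1/K$.
\item The step \eqref{eq:step} lowers $\|e\|^2$ by $\eta(2-\eta)\ip{u_i}{e}^2$. So if a sequence of steps takes $e$ to $e'$, their signed lengths $\delta_t$ satisfy
\begin{equation}\label{eq:energy}
e-e'=\sum_t\delta_tu_{i_t},\qquad\sum_t\delta_t^2=\omega\bigl(\|e\|^2-\|e'\|^2\bigr).
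\end{equation}
\end{itemize}
The steps are linear maps, so all vectors in a statement may be rescaled by a common factor.

\subsection{The speed limit}

\begin{lemma}[Norm comparison]\label{lem:norms}
For all $v\in\R^d$ and $\sigma>0$,
\begin{equation}\label{eq:compare}
\bigl|\,\|v\|_X-\mu\|v\|_-\bigr|\le K\sigma^{\beta/4}\|v\|_-+2\sigma^{-1/2}\|v\|.
\end{equation}
Consequently $\|v\|_-\le C(\|v\|_X+\|v\|)$.
\end{lemma}

\begin{proof}
Replacing $v$ by $P_\sigma v$ changes each of $\|v\|_X$ and $\mu\|v\|_-$ by at most $\|v-P_\sigma v\|_-\le\sigma^{-1/2}\|v\|$. Now apply (R3) and $\|P_\sigma v\|_-\le\|v\|_-$. For the last claim, choose $\sigma$ with $K\sigma^{\beta/4}=1/(2K)\le\mu/2$.
\end{proof}

\begin{lemma}[Speed limit]\label{lem:speed}
If $n$ epochs of any order take $e$ to $e'$, then $\|e-e'\|_-^2\le C(1+n)\|e\|^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:energy} and Cauchy--Schwarz,
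\[
\|e-e'\|_X\le\sum_t\frac{|\delta_t|}{\|x_{i_t}\|}\le C\sqrt{nm/d}\,\|e\|.
\]
Apply Lemma~\ref{lem:norms}, using $\|e-e'\|\le2\|e\|$.
\end{proof}

\subsection{Following a line}

\begin{lemma}[The sign rule]\label{lem:sign}
Let $\|e\|\le1$, $y\in\R^d$, $\tau\in(0,1]$ and $r=\|e-y\|_X$. Some order takes $e$, in at most $C(r+1)^2/\tau^2$ epochs, to a point $e'$ with
\[
\ip{e'}{e'-y}\le\tau,\qquad\|e-e'\|_X+\|e'-y\|_X\le r+C .
\]
\end{lemma}

\begin{proof}
Write $e-y=X^\top\alpha^0$ with $\|\alpha^0\|_1=r$. For the current error $\tilde e$ we maintain a representation $\tilde e-y=X^\top\alpha$: a step on $i$ subtracts $\eta\ip{x_i}{\tilde e}/\|x_i\|^2$ from $\alpha_i$. Call $i$ \emph{eligible} if $\alpha_i\ip{x_i}{\tilde e}>0$. As long as $\ip{\tilde e}{\tilde e-y}>\tau$, step on an eligible $i$ with the largest $|\ip{x_i}{\tilde e}|$.

\textbf{Step 1: The coefficients stay near a box.}
Let $s_i$ be the largest absolute change made to $\alpha_i$ in a single step so far, or $0$ if there was none. An eligible step either leaves $\alpha_i$ between $0$ and its previous value, or carries it past $0$ by at most $s_i$. By induction, $\alpha_i$ is within $s_i$ of the segment joining $0$ and $\alpha^0_i$. Hence $|\alpha_i^0-\alpha_i|+|\alpha_i|\le|\alpha_i^0|+2s_i$. By \eqref{eq:energy}, $\sum_is_i^2\le C/d$, so $\sum_is_i\le C$. At all times, therefore,
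\begin{equation}\label{eq:box}
\|\alpha^0-\alpha\|_1+\|\alpha\|_1\le r+C.
\end{equation}
This gives the second conclusion.

\textbf{Step 2: The rule stops.}
Suppose $\sum_i\alpha_i\ip{x_i}{\tilde e}=\ip{\tilde e}{\tilde e-y}>\tau$. By \eqref{eq:box}, some eligible $i$ has $|\ip{x_i}{\tilde e}|>\tau/(r+C)$. The next step then lowers the loss by at least $c\tau^2/(d(r+1)^2)$. Since the loss starts at most at $1$, there are at most $Cd(r+1)^2/\tau^2$ steps.
\end{proof}

\begin{lemma}[Line search]\label{lem:line}
There is $p=p(\beta)>0$ with the following property. Let $\tau\in(0,1]$ and $T\ge C\tau^{-p}$. Suppose $\|e\|,\|y\|\le1$ and $\|e-y\|_-^2\le T$. Then some order takes $e$, in at most $CT/\tau^2$ epochs, to a point $e'$ with
\[
\ip{e'}{e'-y}\le\tau,\qquad e'-y=\theta(e-y)+v,\qquad\theta\in[0,1],\qquad\|v\|_-\le\tau\sqrt T .
\]
\end{lemma}

\begin{proof}
We may assume $T\ge1$. Apply Lemma~\ref{lem:sign}, noting that $r\le\sqrt T$, and put $g=e-e'$ and $h=e'-y$. Each of $g$, $h$ and $g+h$ has Euclidean norm at most $2$ and $X$-norm at most $C\sqrt T$. By Lemma~\ref{lem:norms}, each also has $\|\cdot\|_-\le C\sqrt T$.

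Use \eqref{eq:compare} for these three vectors with $\sigma=T^{-1/2}$, and set $\gamma=\min\{\beta/8,1/4\}$. The inequality $\|g\|_X+\|h\|_X\le\|g+h\|_X+C$ becomes
\[
S:=\|g\|_-+\|h\|_-\le\|g+h\|_-+CT^{1/2-\gamma}.
\]
If $S=0$ there is nothing to prove. Otherwise let $\theta=\|h\|_-/S$ and $v=(1-\theta)h-\theta g$. Since $\|\cdot\|_-$ comes from an inner product, expanding the squares gives
\[
\|v\|_-^2=\theta(1-\theta)\bigl(S^2-\|g+h\|_-^2\bigr)\le CT^{1-\gamma}.
\]
This is at most $\tau^2T$ when $T\ge C\tau^{-p}$ with $p=2/\gamma$.
\end{proof}

\begin{lemma}[Simulated projections]\label{lem:project}
Let $\delta\in(0,1]$ and $0<\lambda\le c\delta^{2p}$. Let $W$ be a subspace with $V_{\lambda/b^2}\subseteq W\subseteq V_\lambda$, and let $\Pi_W$ be the orthogonal projection onto it. From any $e$ with $\|e\|\le1$, some order reaches, in at most $C\delta^{-4}/\lambda$ epochs, a point $e'$ with $\|e'-\Pi_We\|\le\delta$.
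\end{lemma}

\begin{proof}
Let $y=\Pi_We$. Since $e-y\perp V_{\lambda/b^2}$, we have $\|e-y\|_-^2\le T:=b^2/\lambda$. Apply Lemma~\ref{lem:line} with $\tau=\delta^2/(1+b)$. As $y\perp e-y$ and $\|H^{1/2}y\|\le\sqrt\lambda$,
\[
\|e'-y\|^2=\ip{e'}{e'-y}-\ip{y}{v}\le\tau+\|H^{1/2}y\|\,\|v\|_-\le(1+b)\tau=\delta^2.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\subsection{Warm-up: reaching the slow subspace}

Simulated projections are available only near the spectral edge. A bounded number of epochs brings any error there while keeping a constant fraction of it.

\begin{lemma}\label{lem:warm}
Let $\nu_0\in(0,1)$. There are $c_1,C_1,d_1>0$, depending only on $(\nu_0,K,\beta,\eta)$, such that the following holds for $d\ge d_1$. From any unit vector, some order reaches, in at most $C_1$ epochs, a point $e_1$ with
\[
\|e_1\|\ge c_1,\qquad\|e_1-P_{\nu_0}e_1\|\le\|e_1\|/100 .
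\]
\end{lemma}

\begin{proof}
In this proof, constants may depend on $\nu_0$. Put $\nu'=10^{-4}\nu_0/2$, $\nu=(2-\eta)\nu'/8$ and $P=P_\nu$. For large $d$, (R1) and (R2) give $\|Pu_i\|^2\ge c_\nu>0$ for all $i$.

Draw indices independently with probabilities proportional to $\|x_i\|^2$, and let $h=\eta/\Tr H\asymp1/d$. One step $e\mapsto e'$ satisfies
\begin{align*}
\E\|e'\|^2&=\|e\|^2-(2-\eta)h\,e^\top He,\\
\E\|Pe'\|^2&\ge(1-2h\nu)\|Pe\|^2+c_\nu\eta h\,e^\top He .
\end{align*}
So $\Phi(e)=\|Pe\|^2+\omega c_\nu\|e\|^2$ satisfies $\E\Phi(e')\ge(1-2h\nu)\Phi(e)$. Let $\xi_k$ be the error after $k$ steps, and $E_k=\E\|\xi_k\|^2$. Since $\Phi(e)\asymp\|e\|^2$, we get $E_k\ge c\exp(-4h\nu k)$ for large $d$.

If $\E\,\xi_k^\top H\xi_k>\nu'E_k$ for all $k<k_1$, then $E_{k_1}\le\exp(-8h\nu k_1)$. For a suitable $k_1\le Cd$ this contradicts the lower bound. Hence some $k\le Cd$ has $\E\,\xi_k^\top H\xi_k\le\nu'E_k$, and then
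\[
\E\Bigl[\|\xi_k\|^2-\frac{\xi_k^\top H\xi_k}{2\nu'}\Bigr]\ge\frac{E_k}2\ge c.
\]
Let $e_1$ be a realization of $\xi_k$ for which the bracket is at least $c$. Then $\|e_1\|^2\ge c$ and
\[
\nu_0\|e_1-P_{\nu_0}e_1\|^2\le e_1^\top He_1\le2\nu'\|e_1\|^2=10^{-4}\nu_0\|e_1\|^2.\qedhere
\]
\end{proof}

\subsection{One leg of a route}

\begin{proposition}\label{prop:leg}
There is a constant $s_0\in(0,1/100]$ with the following property. Let $\|e\|=1$, $0<s\le s_0$ and $\|y\|\le s_0s$. Then some order takes $e$, in at most $C(\|e-y\|_-^2+\log(1/s))$ epochs, to a point $e'$ with
\[
s\le\|e'\|\le2s,\qquad\|e'-y\|_-\le s\Bigl(\tfrac12\|e-y\|_-+C\Bigr).
\]
\end{proposition}

\begin{proof}
We choose constants in this order: $B$ in Step~2, then $\tau$ in Step~3, then a small $\nu_0\le1/(bK)$, and finally $s_0$. Neither $B$ nor $\tau$ depends on $\nu_0$. Write $\nu_j=\nu_0b^{-j}$ for $j\ge-1$.

\medskip
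\textbf{Step 1: Choose a ladder of eigenvectors.}
Run Lemma~\ref{lem:warm} to reach $e_1$. In Steps~1 and~2, rescale $e_1$ and $y$ so that $\|e_1\|=1$. For $s_0$ small, the rescaled target has $\|y\|\le0.01$.

Let $\ell=\|e_1-y\|_-$, and let $D$ be the largest integer with
\[
\nu_D\ge\max\{\lambda_1,\,10^{-4}\ell^{-2}\}.
\]
Since $\|P_{\nu_0}(e_1-y)\|\ge0.98$, we have $\nu_0\ge\lambda_1$ and $\nu_0\ell^2\ge0.96$. Thus $D\ge0$. We claim that
\begin{equation}\label{eq:depth}
10^{-4}\le\nu_D\ell^2\le2b,\qquad\|P_{\nu_{D+1}}e_1\|\le0.02 .
\end{equation}
The upper bound on $\nu_D\ell^2$ follows from the maximality of $D$ and from $\lambda_1\ell^2\le\|e_1-y\|^2\le2$. For the second claim, either $\nu_{D+1}<\lambda_1$ and the projection vanishes, or $\|P_{\nu_{D+1}}(e_1-y)\|\le\sqrt{\nu_{D+1}}\,\ell\le0.01$.

For $-1\le j\le D$, choose a unit eigenvector $f_j$ with eigenvalue in $(\nu_{j+1},\nu_j]$.

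\medskip
\textbf{Step 2: Carry the loss down the ladder.}
We first describe a product of exact projections, applied to $P_{\nu_0}e_1$. Let
\[
M_j=1000\min\{j+1,\,D+1-j\}^2\quad(0\le j\le D),\qquad\text{so that}\quad\sum_jM_j^{-1}<0.0033 .
\]
Put $a_{-1}=0$. Level $j$ starts from $P_{\nu_{j+1}}e_1+g_j$, where
\[
g_j=a_{j-1}f_{j-1}+(P_{\nu_j}-P_{\nu_{j+1}})e_1 .
\]
Both $g_j$ and $f_j$ lie in $V_{\nu_{j-1}}$ and are orthogonal to $V_{\nu_{j+1}}$. Choose the sign of $f_j$ so that $\ip{g_j}{f_j}\ge0$. Divide the arc from $g_j/\|g_j\|$ to $f_j$ into $M_j$ equal parts, ending at unit vectors $h_1,\dots,h_{M_j}=f_j$. If $g_j=0$, take every $h_l=f_j$. Project successively onto the subspaces $V_{\nu_{j+1}}\oplus\R h_l$. The result is $P_{\nu_{j+1}}e_1+a_jf_j$, where
\[
\|g_j\|\ge a_j\ge\cos^{M_j}\Bigl(\frac{\pi}{2M_j}\Bigr)\|g_j\|\ge\Bigl(1-\frac2{M_j}\Bigr)\|g_j\|.
\]
This is the starting vector of level $j+1$. After level $D$, the norm is at least $0.99\prod_j(1-2/M_j)\ge0.98$. By \eqref{eq:depth}, $0.96\le a_D\le1$.

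Now start from $e_1$ and simulate each projection of level $j$ by Lemma~\ref{lem:project}, with $\lambda=\nu_{j-1}$ and $\delta=M_j^{-2}$. Since $M_j\le1000(j+1)^2$, the requirement $\nu_0b^{1-j}\le cM_j^{-4p}$ holds for all $j$ once $\nu_0$ is small. Projections are contractions, so the errors add. The resulting point $e_2$ is within $0.01+\sum_jM_j^{-1}\le0.014$ of $P_{\nu_{D+1}}e_1+a_Df_D$. The number of epochs is at most
\[
C\sum_{j=0}^D\frac{M_j^9}{\nu_{j-1}}\le\frac C{\nu_D}\sum_{j=0}^D(D+1-j)^{18}\,b^{\,j-D}\le\frac C{\nu_D},
\]
with $C$ independent of $\nu_0$. By Lemma~\ref{lem:speed} and \eqref{eq:depth}, there is a constant $B\ge2b$, also independent of $\nu_0$, with
\begin{equation}\label{eq:handoff}
\|e_2-y-a_Df_D\|\le0.044\le\frac{a_D}{20},\qquad\|e_2-y\|_-\le\frac{Ba_D}{\sqrt{\nu_D}} .
\end{equation}

\medskip
\textbf{Step 3: Spend the loss while climbing back.}
Take the sequence
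\[
f_D,f_{D-1},\dots,f_0,f_{-1},f_0,f_{-1},\dots
\]
and insert between each two neighbours their normalized sum. Call the result $\psi_0,\psi_1,\dots$. These are unit vectors with $\ip{\psi_l}{\psi_{l+1}}=1/\sqrt2$. Put $T_l=1/\nu_j$, where $j=\max\{D-\lfloor l/2\rfloor,0\}$. Then $T_{l+1}\ge T_l/b$, and $\psi_l,\psi_{l+1}\in\operatorname{span}(f_j,f_{j-1})$. Hence
\begin{equation}\label{eq:band}
\|H^{1/2}\psi\|^2\le b/T_l,\qquad\|\psi\|_-^2\le bT_l\qquad\text{for }\psi\in\{\psi_l,\psi_{l+1}\}.
\end{equation}
Say that $\tilde e$ is \emph{at stage $l$ with amplitude $a>0$} if
\[
\|\tilde e-y-a\psi_l\|\le a/20,\qquad\|\tilde e-y\|_-\le Ba\sqrt{T_l}.
\]
By \eqref{eq:handoff}, $e_2$ is at stage $0$.

\emph{Claim.} There is a constant $\tau\in(0,1/2]$ such that, if $\tilde e$ is at stage $l$ with amplitude $a\ge\|y\|/\tau$, then $CT_l$ epochs suffice to reach stage $l+1$ with an amplitude $a'\in[0.65a,0.76a]$.

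To prove the claim, rescale so that $a=1/2$. Let
\[
a'=\ip{\tilde e-y}{\psi_{l+1}}\in[0.328,0.379],\qquad y'=y+a'\psi_{l+1},\qquad w=\tilde e-y'.
\]
Then $\|\tilde e\|,\|y'\|\le1$, and
\[
w\perp\psi_{l+1},\qquad\ip{w}{\psi_l}\ge0.475-\frac{0.379}{\sqrt2}\ge\frac15,\qquad\|w\|_-\le B\sqrt{T_l}.
\]
Apply Lemma~\ref{lem:line} with target $y'$ and $T=B^2T_l$. This is allowed for small $\nu_0$, because $T_l\ge1/\nu_0$. We reach a point $y'+\zeta$ with
\[
\ip{y'+\zeta}{\zeta}\le\tau,\qquad\zeta=\theta w+v,\qquad\theta\in[0,1],\qquad\|v\|_-\le\tau B\sqrt{T_l}.
\]
By \eqref{eq:band}, $|\ip{\psi}{v}|\le\tau B\sqrt b$ for $\psi\in\{\psi_l,\psi_{l+1}\}$. Using $\|y\|\le\tau/2$ and $\|\zeta\|\le2$, we obtain
\[
\|\zeta\|^2\le\tau-\ip y\zeta-a'\ip{\psi_{l+1}}v\le(2+B\sqrt b)\,\tau .
\]
Pairing $\theta w=\zeta-v$ with $\psi_l$ gives $\theta\le5(\|\zeta\|+\tau B\sqrt b)$. Also $\|\zeta\|_-\le(\theta+\tau)B\sqrt{T_l}$. So for $\tau$ small in terms of $B$ and $b$,
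\[
\|\zeta\|\le a'/20,\qquad\|\zeta\|_-\le a'\sqrt{T_l}.
\]
The new point differs from $y$ by $a'\psi_{l+1}+\zeta$, and
\[
\|a'\psi_{l+1}+\zeta\|_-\le(\sqrt b+1)\,a'\sqrt{T_l}\le2b\,a'\sqrt{T_{l+1}}\le Ba'\sqrt{T_{l+1}}.
\]
This proves the claim.

\medskip
\textbf{Step 4: Stop.}
Return to the original scale. The amplitude at stage $0$ lies in $[0.96c_1,1]$, and it exceeds $1.8s$ if $s_0$ is small. By \eqref{eq:depth} and Lemmas~\ref{lem:speed} and~\ref{lem:warm},
\[
T_0=1/\nu_D\le10^4\ell^2\le C\bigl(1+\|e-y\|_-^2\bigr).
\]
Apply the claim as long as the amplitude exceeds $1.8s$. Its hypothesis holds if $s_0\le\tau$. We stop at a stage $l_*$, at a point $e'$ with amplitude in $[1.17s,1.8s]$. Since $\|y\|\le s/100$, this gives $s\le\|e'\|\le2s$.

We have $l_*\le C\log(1/s)$ and $T_l\le b^{-\lfloor l/2\rfloor}T_0+1/\nu_0$. All the phases together therefore take at most $C(T_0+\log(1/s))$ epochs, as required. Finally,
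\[
\|e'-y\|_-\le1.8Bs\sqrt{T_{l_*}}\le Cs\Bigl(b^{-\lfloor l_*/2\rfloor/2}\|e-y\|_-+1\Bigr),
\]
where $C$ does not depend on $s_0$. Since $0.96c_1\,(0.65)^{l_*}\le1.8s_0$, a small enough $s_0$ makes $Cb^{-\lfloor l_*/2\rfloor/2}\le1/2$.
\end{proof}

\subsection{Joining the legs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Take $y_j=e(n_j)$ for $j\le J_0$, and $y_j=0$ afterwards. For $j<J_0$, Lemma~\ref{lem:speed} gives $4^j\|y_{j+1}-y_j\|_-^2\le C(n_{j+1}-n_j)$; both sides vanish when $n_{j+1}=n_j$. Sum over $j<J$.

(b) Fix an integer $k_0$ with $\varrho:=2^{-k_0}\le s_0$, and put $z_k=y_{k_0k}$. Then $\|z_k\|\le\varrho^k$ and, by Cauchy--Schwarz,
\begin{equation}\label{eq:blocks}
\varrho^{-2k}\|z_{k+1}-z_k\|_-^2\le k_0\bigl(A_{k_0(k+1)}-A_{k_0k}\bigr).
\end{equation}
We construct iterates $e^{(k)}$ with $\varrho^k\le\|e^{(k)}\|\le2\varrho^k$, starting from $e^{(0)}=e_0$. To obtain $e^{(k+1)}$, divide $e^{(k)}$ and the target $z_{k+2}$ by $\|e^{(k)}\|$, and apply Proposition~\ref{prop:leg} with
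\[
s=\varrho^{k+1}/\|e^{(k)}\|\in[\varrho/2,\varrho].
\]
The rescaled target has norm at most $\varrho s\le s_0s$, as required.

Let $\ell_k=\|e^{(k)}-z_{k+2}\|_-/\|e^{(k)}\|$. Leg $k$ takes at most $C(\ell_k^2+1)$ epochs, and
\[
\ell_{k+1}\le\tfrac12\ell_k+C+\varrho^{-k-1}\|z_{k+3}-z_{k+2}\|_- .
\]
By \eqref{eq:blocks},
\[
\ell_0^2\le CA_{2k_0},\qquad\ell_{k+1}^2\le\tfrac12\ell_k^2+C\bigl(1+A_{k_0(k+3)}-A_{k_0(k+2)}\bigr).
\]
Summing, we find that $e^{(k+1)}$ is reached within $C(k+1+A_{k_0(k+2)})$ epochs.

Given $J\ge2k_0$, take $k=\lfloor J/k_0\rfloor-2$. Within $C(A_J+J)$ epochs the loss is at most $4\varrho^{2(k+1)}\le C4^{-J}$, and it never increases afterwards. For $J<2k_0$ the claim follows from $L\le1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:epochs}]
Since $N^*(\eps)\ge1$, Lemma~\ref{lem:speed} gives $R(\eps)\le CN^*(\eps)$.

For the upper bound, take the least $J\ge1$ with $C4^{-J}\le\eps$, where $C$ is the constant of Theorem~\ref{thm:main}(b). Let $y$ attain $R(4^{-J})$. The route with $y_1=\dots=y_J=y$, and $y_j=0$ for $j>J$, has $A_J=R(4^{-J})\le R(c\eps)$. Also $J\le C\log(2/\eps)$. The last assertion follows from $R(c\eps)\le\|e_0\|_-^2\le1/\lambda_1\le K\kappa(H)$.
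\end{proof}

\section{Proofs of the Power-Law Theorems}
\label{app:power}

We need two estimates for a typical $e_0$.

\paragraph{Upper estimate.}
Let $\bar y_0=e_0$. For $j\ge1$, let $\bar y_j$ be the projection of $e_0$ onto the first $\lfloor4^{-j}d/K\rfloor$ eigenvectors. Then $\|\bar y_j\|\le2^{-j}$, and $\bar y_j=0$ when $4^j>d$. By (R1), the difference $\bar y_j-\bar y_{j+1}$ involves only eigenvalues of size at least $c\,4^{-j/\beta}$. Hence
\begin{equation}\label{eq:up}
\|\bar y_j-\bar y_{j+1}\|_-\le C2^{qj}.
\end{equation}
These differences use disjoint sets of eigenvectors, so they are orthogonal for $\|\cdot\|_-$.

\paragraph{Lower estimate.}
If $\beta<1$, then for every $y\in\R^d$,
\begin{equation}\label{eq:low}
1+\|e_0-y\|_-^2\ge c\,\max\{\|y\|^2,1/d\}^{-q}.
\end{equation}
Indeed, let $\eps$ denote the maximum. If $4K\eps>1$, the claim is trivial. Otherwise let $k=\lceil4K\eps d\rceil\le\min\{d,5K\eps d\}$. The projection of $e_0$ onto the first $k$ eigenvectors has norm at least $2\sqrt\eps$, so that of $e_0-y$ has norm at least $\sqrt\eps$. Therefore $\|e_0-y\|_-^2\ge\eps/\lambda_k\ge c\,\eps^{-q}$.

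\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
By \eqref{eq:up} and orthogonality,
\[
R(4^{-J})\le C\sum_{j<J,\ 4^j\le d}4^{qj}.
\]
This is at most $C\min\{4^J,d\}^q$ if $\beta<1$, and at most $CJ$ if $\beta\ge1$. Corollary~\ref{cor:epochs} now gives the upper bound in (a). For $\beta\ge1$ it gives $N^*(\eps)\le C\log(2/\eps)$, which is (b).

If $\beta<1$, then Lemma~\ref{lem:speed} and \eqref{eq:low} give $\max\{L(n),1/d\}^{-q}\le Cn$ for every order and every $n\ge1$. This is the lower bound in (a). Since $1/q=\beta/(1-\beta)$, inverting the two bounds gives the statement about $L^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:schedules}]
Put $n_0=0$.

(a) Apply Lemma~\ref{lem:speed} to each interval $[n_{j-1},n_j]$. This gives $\|e_0-e(n_J)\|_-\le CS_J$. Now use \eqref{eq:low} and $S_J\ge1/2$.

(b) Let $S'_J=\sum_{j\le J}2^{-j}\sqrt{n_j-n_{j-1}}$. Since $\sqrt{n_j}\le\sum_{i\le j}\sqrt{n_i-n_{i-1}}$, we have $S_J'\ge S_J/2\ge2^{qJ}/2$.

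Consider the polygonal path through $\bar y_0,\bar y_1,\dots$, which ends at $0$. The Euclidean norm does not increase along it. By \eqref{eq:up}, the $\|\cdot\|_-$-length of the part up to $\bar y_J$ is at most $C'S_J'$, for a constant $C'$. For $J\le J_0$, let $y_J$ be the point at length $C'S'_J$ along the path, or $0$ if the path is shorter. Put $y_J=0$ for $J>J_0$. This is a route, and for $J\le J_0$,
\[
A_J\le C\sum_{j\le J}(n_j-n_{j-1})=Cn_J .
\]
Also $\sqrt{n_J}\ge S_J\ge2^{qJ}$, so $J\le Cn_J$. Apply Theorem~\ref{thm:main}(b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:plateau}]
(a) Apply Lemma~\ref{lem:speed} to the first epoch and to the dyadic blocks after it:
\[
\|e_0-e(n)\|_-\le C+C\sum_{2^j<n}\sqrt{M2^{j(1-\beta)}}\le C\sqrt{Mn^{1-\beta}} .
\]
Now use \eqref{eq:low} and $(1-\beta)/q=\beta$.

(b) We have $\max\{L(n),1/d\}\le Mn^{-1/q}$. For $1\le s\le n$, inequality \eqref{eq:low} and Lemma~\ref{lem:speed} on $[0,s]$ and $[s,n]$ give
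\[
cM^{-q}n\le1+\|e_0-e(n)\|_-^2\le C\bigl(s+nL(s)\bigr).
\]
If $s\le cM^{-q}n/(2C)$, this forces $L(s)\ge cM^{-q}/(2C)$.
\end{proof}

\section{Label-Blind Orders: Proof of Theorem~\ref{thm:blind}}
\label{app:blind}

\textbf{Step 1: One vector.}
Fix an order and a unit vector $e$. Put $r=\|\mathcal A_ne\|\le1$ and $\chi(e)=\omega\sum_{t\le mn}\ip{u_{i_t}}{e}^2$. By \eqref{eq:energy} and Cauchy--Schwarz,
\[
(1-r)^2\le\ip{e}{e-\mathcal A_ne}^2\le\chi(e)\,(1-r^2).
\]
Therefore
\begin{equation}\label{eq:union}
\|\mathcal A_ne\|^2\ge g(\chi(e)),\qquad g(x):=\Bigl(\frac{1-x}{1+x}\Bigr)_+^2 .
\end{equation}
The function $g$ is convex and nonincreasing on $[0,\infty)$. If $P$ is an orthogonal projection of rank $k\ge1$, Jensen's inequality over an orthonormal basis of its range gives
\begin{equation}\label{eq:jensen}
\|\mathcal A_nP\|_F^2\ge k\,g\Bigl(\frac{\omega mn}{k}\max_i\|Pu_i\|^2\Bigr).
\end{equation}
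The right side does not depend on the order.

\medskip
\noindent\textbf{Step 2: Regular data.}
Take $P=P_\lambda$ with $\lambda=c_0/n$. By (R1), its rank satisfies $k\ge\lfloor d(\lambda/K)^\beta\rfloor$. In the stated range of $n$, this is at least $\log^2d$ and at least $cdn^{-\beta}$. By (R2), $\|Pu_i\|^2\le Ck\lambda/d$. For $c_0$ small, the argument of $g$ in \eqref{eq:jensen} is therefore at most $1/3$. Thus $\|\mathcal A_n\|_F^2\ge k/4$, which proves (a).

\medskip
\noindent\textbf{Step 3: Gaussian data.}
The spectrum of $H$ converges to the Marchenko--Pastur law
\[
d\rho=\frac1{2\pi}\sqrt{\frac{4-\lambda}{\lambda}}\,d\lambda\quad\text{on }[0,4].
\]
Fix a partition of $[0,4]$ into finitely many intervals $I$, with spectral projections $P_I$. The law of $X$ is invariant under left rotations. So, given $H$, the variable $\|P_Ix_i\|^2/d$ has the law of $\sum_{\lambda_j\in I}\lambda_j\xi_j^2$, with $\xi$ uniform on the unit sphere. Concentration on the sphere, a union bound over $i$, and $\max_i|\|x_i\|^2/d-1|\to0$ give
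\[
\max_i\|P_Iu_i\|^2\to\int_I\lambda\,d\rho\le\rho(I)\sup I\quad\text{in probability.}
\]
Summing \eqref{eq:jensen} over the intervals yields
\[
\min_{\text{orders}}\frac1d\|\mathcal A_n\|_F^2\ge\sum_I\rho(I)\,g(\omega n\sup I)-o_{\mathbb P}(1).
\]
Refining the partition proves the bound with $\mathcal B_n=\int g(\omega n\lambda)\,d\rho(\lambda)$. The substitution $\omega n\lambda=t^2$ shows that, as $n\to\infty$,
\[
\mathcal B_n\sim\frac2{\pi\sqrt{\omega n}}\int_0^1\Bigl(\frac{1-t^2}{1+t^2}\Bigr)^2dt=\frac2{\pi\sqrt{\omega n}}\Bigl(2-\frac\pi2\Bigr)=\frac{4-\pi}{\pi\sqrt{\omega n}}.
\]
This proves (b). \qed

\section{Regular Ensembles: Proof of Proposition~\ref{prop:regular}}
\label{app:regular}

In this appendix, constants depend on $(K_0,\beta)$. We use the following form of Dvoretzky's theorem, which is the comparison inequality of \citet{gordon} combined with Gaussian concentration. Let $|\cdot|$ be a norm on $\R^d$ with $|v|\le\|v\|$. Let $\Gamma\in\R^{d\times k}$ and $Z\in\R^d$ be standard Gaussian. Then, with probability at least $1-2\mathrm e^{-t^2/2}$,
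\begin{equation}\label{eq:gordon}
\bigl|\,|\Gamma z|-\E|Z|\,\bigr|\le\sqrt k+t\qquad\text{for all unit }z\in\R^k.
\end{equation}

\subsection{A randomly oriented covariance}

In model (c) we have $H=\Lambda$, so (R1) holds. Let $o_i$ be the rows of $O$.

\paragraph{Step 1: Balanced rows.}
We have $x_i=\sqrt m\|o_i\|\Lambda^{1/2}\xi$, where $\xi$ is uniform on the unit sphere and $m\|o_i\|^2\asymp d$. For a set $I$ of coordinates, $\sum_{j\in I}\xi_j^2$ is within a factor $2$ of $|I|/d$, except with probability $C\mathrm e^{-c|I|}$. Apply this to $\{j\le k\}$ and $\{k/2<j\le k\}$, for all $i$ and all $k\ge\log^2d$. The total failure probability tends to $0$. By (R1), for $k=\dim V_\lambda$, both $\|P_\lambda x_i\|^2$ and $\Tr(P_\lambda H)$ are then comparable to $k\lambda_k$. This is (R2).

\paragraph{Step 2: The constant $\mu$.}
Define
\[
|v|:=m^{-1/2}\min\{\|\alpha\|_1:O^\top\alpha=v\}.
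\]
Taking $\alpha=Ov$ shows that $|v|\le\|v\|$. Let $\mu\le1$ be the mean of $|\cdot|$ over the unit sphere.

A minimizing $\alpha$ can be chosen with at most $d$ nonzero entries. So the unit ball $\mathcal K$ of $|\cdot|$ is covered by the sets $\sqrt m\operatorname{conv}(\pm o_i:i\in S)$, where $S$ ranges over the sets of $d$ rows. By Cauchy--Binet, $\sum_S(\det O_S)^2=1$. Hence
\[
\operatorname{vol}\mathcal K\le m^{d/2}\,\frac{2^d}{d!}\sum_S|\det O_S|\le m^{d/2}\,\frac{2^d}{d!}\binom md^{1/2}\le\Bigl(\frac{2\mathrm e^{3/2}m}{d^{3/2}}\Bigr)^d .
\]
The Euclidean unit ball $B_2$ contains a cube of side $2/\sqrt d$. Polar integration and Jensen's inequality give $\operatorname{vol}\mathcal K/\operatorname{vol}B_2\ge\mu^{-d}$. Therefore $\mu\ge\mathrm e^{-3/2}d/m\ge\mathrm e^{-3/2}/K_0$.

\paragraph{Step 3: Round edge.}
With $v'=Q\Lambda^{-1/2}v$, we have $\|v\|_X=|v'|$ and $\|v\|_-=\|v'\|$. As $v$ ranges over $V_\lambda$, the vector $v'$ ranges over a uniformly random subspace of dimension $k=\dim V_\lambda$. This subspace has the law of the range of $\Gamma$.

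Apply \eqref{eq:gordon} to $|\cdot|$ and to $\|\cdot\|$ with $t=d^{1/4}$, and note that $\E|Z|=\mu\E\|Z\|$. For $1\le k\le d/4$ and large $d$, we get $\|\Gamma z\|\ge\sqrt d/4$ for all unit $z$, and then
\[
\bigl|\,|v'|-\mu\|v'\|\,\bigr|\le\frac{8(\sqrt k+d^{1/4})}{\sqrt d}\|v'\|\le16\Bigl(\frac kd\Bigr)^{1/4}\|v'\|.
\]
For $k>d/4$ the final bound is trivial. The failure probability, summed over $k$, is at most $4d\,\mathrm e^{-\sqrt d/2}$. Since $k/d\le(K_0\lambda)^\beta$, we obtain (R3).

\subsection{Gaussian rows and typical initializations}

Assumption~\ref{ass:regular} is unaffected by an orthogonal change of coordinates in $\R^d$. A matrix with independent $\mathcal N(0,\Sigma)$ rows is invariant in law under left rotations. Given $H$, and written in the eigenbasis of $H$, it therefore has the law of $\sqrt m\,OQ\Lambda^{1/2}$. Here $O$ is uniform among matrices with orthonormal columns, and $Q$ is an independent Haar matrix. By the concentration bound of Step~1, all rows of $O$ have squared norm at least $d/(2m)$ with probability tending to $1$. By case (c), only (R1) remains to be checked.

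In model (b), write $X=G\Sigma^{1/2}$ with $G$ standard Gaussian. Apply \eqref{eq:gordon} to the Euclidean norm on $\R^m$, with $k=d$ and $t=d^{1/4}$. With probability tending to $1$, all singular values of $G$ are comparable to $\sqrt m$. Then $c\Sigma\preceq H\preceq C\Sigma$, and (R1) follows.

In model (a), let $\sigma_j=\sqrt{d\lambda_j}$ be the $j$th smallest singular value of $X$. There are absolute constants such that
\[
\mathbb P\bigl(cj/\sqrt d\le\sigma_j\le Cj/\sqrt d\bigr)\ge1-C\mathrm e^{-cj},
\qquad
\mathbb P\bigl(\sigma_1\le t/\sqrt d\bigr)\le Ct .
\]
The first bound is due to \citet{szarek} (see also \citealp[Corollary 1.11]{wei}), and the second to \citet{edelman}. Take a union bound in the first over $j\ge j_0(\delta)$. For $j<j_0$, use $\sigma_1\le\sigma_j\le\sigma_{j_0}$ and the second bound. This gives (R1) with $\beta=1/2$, with probability at least $1-\delta/2$.

Finally, the coordinates $\ip{e_0}{\phi_j}$ of an independent uniform unit vector have the joint law of $Z_j/(Z_1^2+\dots+Z_d^2)^{1/2}$, where $Z_1,Z_2,\dots$ are independent standard Gaussians. By the strong law of large numbers, the infimum and supremum over $k\ge1$ of $k^{-1}\sum_{j\le k}Z_j^2$ are almost surely positive and finite. For $K$ large, their ratio lies in $[1/K,K]$ with probability at least $1-\delta$. On that event $e_0$ is typical. \qed

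\end{document}
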